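# Cycles and Cliffs: No Continuous Score Yields the Maximum-Likelihood Ranking of Nowhere-Transitive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Search, recommendation, and LLM alignment usually rank items by sorting a score computed from their features. This gives the maximum-likelihood list for Bradley–Terry preferences, and Liu, Chen, and Yan showed that sorting by an angle does so for cyclic preferences of rank two. We prove that such cases are exceptional. Consider a $C^2$ preference kernel and items drawn from a regular positive density on a bounded domain in $\mathbb R^d$. Call the kernel *nowhere transitive* if its gradient on the diagonal is nonzero almost everywhere and every ball contains a preference cycle of length three. Then a score maximizing the population objective exists, but every such score is discontinuous in every ball.

Under the same assumptions, we determine the cost of smoothness. Requiring percentiles to be $L$-Lipschitz on one ball, with independent randomization of items allowed, costs regret $\Theta(L^{-2})$. The discontinuities also appear in finite lists. For any fixed ball, with high probability, every exact maximum-likelihood order of $n$ sampled items ranks $\Omega(n^{1-1/d})$ items of that ball $\Omega(n)$ places away from a neighbor at distance $O((\log n/n)^{1/d})$.

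Nowhere transitivity is generic for $d\ge2$. It holds for every bilinear model of rank at least four, for Bradley–Terry with an arbitrarily small determinant term, and for a mixture of two unequal groups of Bradley–Terry annotators. In particular, a nonzero bilinear model has an optimal score that is continuous on some ball if and only if its rank is two.

## 1 Introduction

A ranking system is often trained on comparisons and deployed as a score. Each candidate passes through a model once, and the outputs are sorted. When the comparisons contain cycles, no list agrees with all of them. One may still hope that a sufficiently expressive score recovers the best list.

Let item $i$ have features $x_i\in\mathbb R^d$, and let $W_{ij}=K(x_i,x_j)$ for a skew-symmetric kernel $K$. The value of an order $\pi$ is

$$J_W(\pi)=\sum_{i<j}W_{\pi_i\pi_j}.\tag{1}$$

Write $p(x,y)$ for the probability that $x$ is preferred to $y$. When $K$ is the log-odds of $p$, maximizing (1) maximizes the likelihood of the order [1]. When $K=2p-1$, it is Kemeny aggregation [2]. Our results cover both objectives.

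Sorting is exact in two known settings. For Bradley–Terry log-odds $K(x,y)=r(x)-r(y)$, one sorts by $r$ [3]. For rank-two log-odds $K(x,y)=\det(x,y)$, the CloseSort algorithm of Liu, Chen, and Yan sorts by polar angle and makes one cut [1]. Cycles are therefore compatible with a simple optimal score. This raises the question of whether richer models, such as blade-chest embeddings [4], multidimensional Elo [5], and preference embeddings for language models [6], admit a comparable score with more cuts.

Our main result says that, once cycles occur at small scales, the discontinuities must be dense. Any score that is continuous on even one ball of features is then strictly suboptimal. This includes finite neural networks with continuous activations, finite tree ensembles, and piecewise polynomial scores with finitely many polyhedral pieces. The benchmark is the best ranking, so this loss comes on top of the unavoidable loss from breaking cycles.

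The proof has two parts. First, small cycles force every ranking to interleave two small regions, one of which is strictly preferred to the other. Second, if similar items receive similar positions, items in these regions can take each other's positions almost for free. Coordinating the moves in the two regions gains more than it costs.

Under the assumptions of Section 2, our contributions are:

1. **Existence and dense discontinuity.** An optimal score exists (Proposition 1). For a nowhere-transitive kernel, no optimal score is continuous on any ball (Theorem 2).
2. **The exact price of smoothness.** For such a kernel, the best randomized ranking that is $L$-Lipschitz on a given ball has regret $\Theta(L^{-2})$ (Theorem 3).
3. **Cliffs in finite lists.** For such a kernel, with high probability, every exact optimizer of (1) on a sample separates many nearly identical items by a constant fraction of the list (Theorem 4).
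4. **Separation from rank two.** Nowhere transitivity is generic for $d\ge2$. Among nonzero bilinear models, the CloseSort class is the only exception (Proposition 3 and Corollary 1).

Table 1 summarizes the comparison.

**Table 1.** Regularity of optimal scores.

| Model | Cycles | Optimal score |
|---|---|---|
| Bradley–Terry [3] | None | Continuous |
| Rank two [1] | Only around the origin | Continuous off one cut |
| Nowhere transitive (this paper) | In every ball | Discontinuous in every ball |

## 2 Setup and population reduction

Let $\Omega\subset\mathbb R^d$ be bounded and open. The population $\mu$ has a *regular* density $f$. This means that $f$ vanishes outside $\Omega$, is bounded, continuous, and positive on $\Omega$, and satisfies $\int|f(x+v)-f(x)|\,dx\le A_f|v|$ for all $v$. Uniform distributions on cubes and balls qualify.

The kernel $K(x,y)=-K(y,x)$ is $C^2$ on $\mathbb R^d\times\mathbb R^d$. After a smooth cutoff away from $\Omega\times\Omega$ and a rescaling, we assume that $K$, its gradient, and its Hessian have norm at most one everywhere.

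A *triangle* is a triple with $K(x,y),K(y,z),K(z,x)>0$. Put $g(x)=\nabla_1K(x,x)$, the gradient in the first argument. We call $K$ **nowhere transitive** if $g\ne0$ almost everywhere on $\Omega$ and every ball in $\Omega$ contains a triangle.

A *state* $(x,t)$ consists of a feature vector and a position, with smaller positions ranked first. Write $[x,t]$ for its point mass. Define a symmetric bilinear form on finite signed measures by

$$B([x,t],[y,t'])=K(x,y)\operatorname{sgn}(t'-t).$$

A *ranking* is a probability measure $\nu$ on states whose feature marginal is $\mu$ and whose position marginal is uniform on $[0,1]$. An item with features $x$ draws its percentile from the conditional law $\nu_x$, independently of other items. Set

$$J(\nu)=\tfrac12B(\nu,\nu),\qquad J^\star=\sup_\nu J(\nu),\qquad \operatorname{reg}(\nu)=J^\star-J(\nu).$$

Any probability measure with feature marginal $\mu$ and real positions becomes a ranking when positions are replaced by percentiles and ties are broken at random. This preserves $J$, so every such measure has value at most $J^\star$. In particular, a measurable score $S$ defines a ranking through the positions $-S(x)$. We call $S$ *optimal* if its value is $J^\star$.

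These definitions also apply to the empirical measure of $n$ items. An order $\pi$ gives the ranking that spreads its $i$th item uniformly over $((i-1)/n,i/n)$, with value $J_W(\pi)/n^2$. Conversely, drawing positions independently from a ranking $\nu$ gives an order of expected value $n^2J(\nu)$, because $W_{ii}=0$. Thus a maximizer of (1) is an optimal ranking of the empirical measure.

**Proposition 1 (Optimal scores).** *An optimal score exists.*

*Proof.* Rankings form a weakly compact set. The functional $J$ is continuous on this set because ties have probability zero. Let $\nu$ be optimal, and let $T(x,\xi)$, $0<\xi<1$, be the quantile function of $\nu_x$. Put

$$\Sigma_{xy}(\xi,\zeta)=\operatorname{sgn}\bigl(T(y,\zeta)-T(x,\xi)\bigr).$$

For bounded $\varphi$ with $\int\varphi(x,\xi)\,d\xi=0$ for every $x$, let

$$Q(\varphi)=\int K(x,y)\Sigma_{xy}(\xi,\zeta)\varphi(x,\xi)\varphi(y,\zeta)\,d\xi\,d\zeta\,d\mu(x)\,d\mu(y).$$

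Reweighting $(x,\xi)$ by $1\pm\theta\varphi$, for small $\theta$, gives two competitors whose values sum to $2J^\star+\theta^2Q(\varphi)$. Hence $Q\le0$, and $\sqrt{-Q}$ is a seminorm.

Partition $\Omega$ into cells $E$ of diameter at most $\eta$. Since $|K|\le\eta$ on $E\times E$,

$$\sqrt{-Q(\varphi)}\le\sum_E\sqrt{-Q(\varphi\mathbf 1_E)}\le\sqrt\eta\,\|\varphi\|_\infty.$$

Letting $\eta\to0$ gives $Q=0$.

By polarization, for almost every $(x,y)$ with $K(x,y)\ne0$, the function $\Sigma_{xy}$ is orthogonal to every product of mean-zero functions of $\xi$ and $\zeta$. It is therefore almost everywhere a function of $\xi$ plus a function of $\zeta$. It takes only the values $\pm1$ almost everywhere, so one summand is constant. Since $\Sigma_{xy}$ is monotone in each variable, it equals a one-variable step function everywhere off at most one horizontal or vertical line. Consequently $\int\Sigma_{xy}(\xi,\xi)\,d\xi=\iint\Sigma_{xy}$.

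The scores $-T(\cdot,\xi)$ thus have average value $J^\star$. None exceeds $J^\star$, so almost all are optimal. ∎

For a ranking $\nu$, let $F(x,t)=B([x,t],\nu)$ be the payoff of inserting $x$ at position $t$. It is continuous, its first two derivatives in $x$ have norm at most one, and

$$|\nabla_xF(x,t)-\nabla_xF(x,t')|\le2|t-t'|.\tag{2}$$

Let $V(x)=\max_tF(x,t)$. The next lemma says that taking a neighbor's best position costs little on average.

**Lemma 1 (Neighboring positions).** *Let $\nu$ be an optimal ranking of $\mu$ or of an empirical measure. Then $F(x,t)=V(x)$ for $\nu$-almost every state. For every $\rho>0$ there is a continuous function $G_\rho\ge0$ such that*

$$V(x')-F(x',t)\le G_\rho(z)\quad\text{whenever }|x-z|,|x'-z|\le\rho\text{ and }F(x,t)=V(x).$$

*For every cube $E$ we have $\int_EG_\rho\le C_E\rho^2$, where $C_E$ depends only on $E$.*

*Proof.* Let $\nu'$ send each $x$ to its smallest maximizing position. The derivative of $J$ at $\nu$ toward $\nu'$ is $\int(V-F)\,d\nu$. It cannot be positive, which proves the first claim.

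The function $\widetilde V(y)=V(y)+|y|^2/2$ is a maximum of convex functions. With $v_j=3\sqrt d\,\rho e_j$, put

$$H(z)=\sum_{j=1}^d\bigl(\widetilde V(z+v_j)+\widetilde V(z-v_j)-2\widetilde V(z)\bigr).$$

Subtract from $\widetilde V$ a supporting affine function at $z$. The result lies between $0$ and $H(z)$ on the convex hull of the points $z\pm v_j$. This hull contains the ball of radius $3\rho$ about $z$, and hence contains $x$, $x'$, and $x''=2x-x'$. Since $V(x'')\ge F(x'',t)$,

$$V(x')-F(x',t)\le\bigl(V(x')+V(x'')-2V(x)\bigr)-\bigl(F(x',t)+F(x'',t)-2F(x,t)\bigr)\le2H(z)+4\rho^2.$$

Take the right side as $G_\rho(z)$. The integral bound follows because $V$ is $1$-Lipschitz, so

$$\int_E\bigl(V(z+v)+V(z-v)-2V(z)\bigr)\,dz\le|v|\operatorname{vol}\bigl(E\,\triangle\,(E-v)\bigr)=O_E(|v|^2).\qquad∎$$

## 3 Cross and exchange: the main inequality

We treat populations and samples together. A *probe* of a ranking $\nu$ on a ball $U$, with *load* $A$ and *radius* $s$, is a measurable family $(\lambda_z)_{z\in U}$ of probability measures on states such that

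$$\int_U\lambda_z\,dz\le A\nu,\qquad |x-z|\le s\quad\text{for }\lambda_z\text{-almost every }(x,t).$$

For a population, the probe returns $z$ and its percentile. For a sample, it returns an item near $z$. For a ball $X\subset U$, let $P_X$ be the law of the position returned at a uniform point of $X$. This law has no atoms.

For two ordered pairs of positions, define

$$D(a,b;a',b')=\operatorname{sgn}(b'-b)-\operatorname{sgn}(b'-a)-\operatorname{sgn}(a'-b)+\operatorname{sgn}(a'-a).$$

For four distinct positions, $D=\pm2$ if the pairs alternate, and $D=0$ otherwise. Its value depends only on the cyclic order of the four positions.

### 3.1 Small cycles force a crossing

**Lemma 2 (Forced crossing).** *Let $K$ be nowhere transitive and let $U\subset\Omega$ be a ball. There are $\kappa,\gamma\in(0,1)$ and $0<\varepsilon\le\kappa/22$, depending only on $K$ and $U$, with the following property. For every probe on $U$, there are balls $X,Y\subset U$ of diameter $\varepsilon$ and a partition of $[0,1]$ into consecutive intervals $I_1,\dots,I_4$ such that $|K|\ge\kappa$ on $X\times Y$ and*

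$$P_X(I_1),\ P_Y(I_2),\ P_X(I_3),\ P_Y(I_4)\ge\gamma.$$

*Proof.* *A coloring obstruction.* For every $k$, each ball in $\Omega$ contains a finite set whose every $k$-coloring has a monochromatic triangle. For $k=1$, take a triangle. For the induction step, surround the vertices of a triangle by balls so small that every transversal is a triangle, and put a set for $k-1$ in each. A $k$-coloring without a monochromatic triangle would use all $k$ colors in each of the three sets. It would then have a monochromatic transversal.

*Routes.* Choose $o\in U$ with $g(o)\ne0$, and let $e$ be the unit vector along $g(o)$. Take $h>0$ so that the ball of radius $3h$ about $o$ lies in $U$ and, on this ball, $K$ strictly increases along $e$ in its first argument. By skew symmetry it strictly decreases along $e$ in its second. With $z^\pm=o\pm he$,

$$K(z^+,o)>0,\qquad K(o,z^-)>0,\qquad K(z^+,z^-)>0.$$

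Choose $h'<h$ so that these inequalities persist when each point moves by at most $h'$. Within distance $h'$ of $o$, choose a finite set $\mathcal S$ as above for $k=3$.

For $x\in\mathcal S$, let $R_x^\pm$ be the polygonal route from $x$ through $x\pm he$ to $z^\pm$. If $x,y\in\mathcal S$ and $K(x,y)>0$, monotonicity and the choice of $h'$ give $K>0$ on $R_x^+\times R_y^-$. Let $2\kappa$ be the minimum of $K$ over these finitely many compact sets, and put $\varepsilon=\min(\kappa/22,h)$.

*An alternating pair.* Subdivide the routes into steps of length at most $\varepsilon/4$. Place one marker at each point of $\mathcal S\cup\{z^+,z^-\}$, and a separate marker at each interior subdivision point of each route. Give each marker an independent position by probing a uniform point within $\varepsilon/4$ of it. The positions are almost surely distinct. Write $t_x$ for the position of $x\in\mathcal S$ and $t_\pm$ for that of $z^\pm$.

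Suppose that, whenever $K(x,y)>0$, no step of $R_x^+$ alternates with a step of $R_y^-$. Summing $D$ over all pairs of steps telescopes to $D(t_x,t_+;t_y,t_-)=0$. Equivalently,

$$\operatorname{sgn}(t_y-t_x)=\operatorname{sgn}(t_--t_x)+\operatorname{sgn}(t_y-t_+)-\operatorname{sgn}(t_--t_+).$$

Color $x$ by the component of $[0,1]\setminus\{t_+,t_-\}$ containing $t_x$. On a monochromatic triangle, the right side is the same for all three arcs. Positions would then strictly increase, or strictly decrease, all the way around the triangle. This is impossible.

Hence some fixed pair of steps alternates in a fixed order with probability at least $\gamma_0>0$, where $\gamma_0$ depends only on the number of markers. Call the four independent positions $T_1,\dots,T_4$ in that order, so that $T_1,T_3$ belong to one step and $\Pr(T_1<T_2<T_3<T_4)\ge\gamma_0$.

*Thresholds.* Set $u_0=0$. For $j=1,2,3$, choose $u_j$ with $\Pr(u_{j-1}<T_j\le u_j)=\gamma_0/4$. These choices are possible. Indeed, after discarding the previously chosen events, the event $T_1<\dots<T_4$ forces $T_j>u_{j-1}$ and retains probability at least $\gamma_0(1-(j-1)/4)$. The same observation gives $\Pr(T_4>u_3)\ge\gamma_0/4$.

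Let $X$ and $Y$ be the balls of radius $\varepsilon/2$ about the markers of $T_1$ and $T_2$. Each contains the two sampling balls of its step. The claim holds with cut points $u_1,u_2,u_3$ and $\gamma=2^{-d-2}\gamma_0$. ∎

### 3.2 Exchanging positions along chains

A *chain* $\alpha$ is a sequence of states $(x_0,t_0),\dots,(x_m,t_m)$. Its length is $|\alpha|=\sum_{k<m}|x_{k+1}-x_k|$. Each item can take the position of its successor or of its predecessor. These two moves are the signed measures

$$\alpha^+=\sum_{k<m}\bigl([x_k,t_{k+1}]-[x_k,t_k]\bigr),\qquad \alpha^-=\sum_{k<m}\bigl([x_{k+1},t_k]-[x_{k+1},t_{k+1}]\bigr).$$

Both have zero feature marginal. The sum of their first-order effects on $J(\nu)$ is

$$\Gamma(\alpha)=B(\alpha^++\alpha^-,\nu)=\sum_{k<m}\bigl(F(x_k,t_{k+1})-F(x_k,t_k)+F(x_{k+1},t_k)-F(x_{k+1},t_{k+1})\bigr).\tag{3}$$

Write $D(\alpha,\beta)$ for $D$ evaluated at the first and last positions of two chains.

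**Lemma 3 (Chain estimates).** *Let $\alpha,\beta$ have length at most one and initial features $x_0,y_0$.*

*(a) For all signs $\sigma,\sigma'$,*
$$\bigl|B(\alpha^\sigma,\beta^{\sigma'})-\sigma\sigma'K(x_0,y_0)D(\alpha,\beta)\bigr|\le6(|\alpha|+|\beta|).$$

*(b) If $m=1$, then $|\Gamma(\alpha)|\le2|x_1-x_0|\,|t_1-t_0|$.*

*(c) If $x_k=x_0+kv$, then $|\Gamma(\alpha)|\le3|v|$, whatever the positions.*

*Proof.* Call $[x,t]-[x',t]$ a *dipole* of length $|x-x'|$. Grouping terms by position writes $\alpha^\sigma$ as $\sigma([x_0,t_m]-[x_0,t_0])$ plus dipoles of total length at most $2|\alpha|$. The bounds on $K$ give two estimates. A dipole paired with a point mass contributes at most its length to $|B|$, and two dipoles contribute at most the product of their lengths. The error in (a) is thus at most $4|\alpha|+4|\beta|+4|\alpha||\beta|$.

Part (b) follows from (2). For (c), group (3) by position. The two endpoints give first differences of $F$, each at most $|v|$ in absolute value. Each interior position gives a second difference, at most $|v|^2$. Finally, $m|v|\le1$. ∎

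**Theorem 1 (Exchange inequality).** *Let $K$ be nowhere transitive, let $U\subset\Omega$ be a ball, and let $A>0$. There are $\delta,\ell_0,c\in(0,1)$, depending only on $K,U,A$, with the following property. Let $\nu$ be a ranking of $\mu$ or of an empirical measure, with a probe on $U$ of load $A$ and radius $s$. Let $0<\ell\le\ell_0$, and assume:*

*(i) there is a measurable set $Z$ of volume at most $\delta\ell$ such that the position laws of $\lambda_z$ and $\lambda_{z'}$ are within earthmover distance $\delta$ whenever $z,z'\in U\setminus Z$ and $|z-z'|\le\ell$;*

*(ii) either $s=0$, or $\nu$ is optimal and $s\le\delta\ell$.*

*Then $\operatorname{reg}(\nu)\ge c\ell^2$. In particular, (i) fails for an optimal ranking when $s\le\delta\ell$.*

*Proof.* Take $X,Y,I_1,\dots,I_4$ from Lemma 2, and let $M=\lceil1/\ell\rceil$. We will choose parameters $N,\eta,q,\delta$ in that order, with $q$ an integer, and put $\ell_0=\min(\eta,\varepsilon)/3$. The constants $C,C_1,C_2$ below depend only on $K,U,A$, and not on these parameters.

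*Two random walks.* Probe a uniform point $z\in X$, conditioned on the position lying in $I_1$. Independently probe a uniform point $z'\in X$, conditioned on $I_3$. Every fixed convex combination of $z,z'$ has density at most $2^d/(\gamma\operatorname{vol}X)$, since one coefficient is at least $1/2$.

Let $z_k=z+(k/M)(z'-z)$ for $0\le k\le M$. For small $\delta$, all these points avoid $Z$ with probability at least $1/2$. Condition on this event.

For each $k<M$, couple $\lambda_{z_k}$ and $\lambda_{z_{k+1}}$ through the quantiles of their positions. By (i), the positions differ by at most $2\delta$ with probability at least $1/2$. Draw a pair of states conditioned on this event. List these pairs in order, between the state first drawn at $z$ and the state first drawn at $z'$. This is the *$X$-walk*.

Each of its $2M+2$ states has law at most $C\nu$. Consecutive states either come from one coupled pair or are probed at the same point. Each step $\alpha$ therefore satisfies, by Lemma 3(b),

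$$|\alpha|\le3\ell,\qquad|\Gamma(\alpha)|\le12\delta\ell.\tag{4}$$

Construct an independent $Y$-walk from $I_2$ to $I_4$ in the same way.

*Selecting a crossing.* We select a step $\alpha$ from one walk and two states from the other, so that their positions alternate in a fixed cyclic order. Each selection will depend only on its own walk.

Regard $I_1,\dots,I_4$ as the corners of a square. The steps of the $X$-walk contain one of the five simple paths from corner 1 to corner 3 along sides and diagonals. Condition on a path that occurs with probability at least $1/5$. Do the same for the $Y$-walk and corners 2 and 4.

Suppose that one path uses a diagonal and the other visits both remaining corners. Select the first step along that diagonal, with a fixed orientation. From the other walk, select the first states in the two remaining corners. These positions alternate as required.

Otherwise, neither path is a single diagonal, and the paths do not both contain diagonals. One of them, say the $X$-path, then consists of both sides at corner 2 or both sides at corner 4. The $Y$-path contains a side at each of these corners, so the paths share a side. After a cyclic relabeling, which may exchange $X$ and $Y$, this side joins $I_2$ to $I_3$.

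Let $(a,b)$ and $(a',b')$ be the positions of the first such steps in the $X$-walk and the $Y$-walk, oriented so that $a,a'\in I_2$. Their laws have no atoms. Fix a median of each of $a$ and $a'$.

- If the median of $a$ is at most that of $a'$, condition on $a$ lying below its median and $a'$ above its median. Select the step $(a,b)$, the $Y$-state at $a'$, and the endpoint of the $Y$-walk in $I_4$.
- Otherwise, condition on $a'$ lying below its median and $a$ above its median. Select the step $(a',b')$, the $X$-state at $a$, and the endpoint of the $X$-walk in $I_1$.

In every case, the selection conditions each walk on an event of probability at least $1/10$. The walks remain independent, and the earlier bounds on laws and densities persist with a larger $C$.

*A long chain.* Consider the walk that supplied the two states. Refine its segment into $qM$ equal parts and probe every subdivision point afresh. Join the two selected states through the fresh states between them, and call this chain $\beta$. For $\delta$ small in terms of $q$, we have $s\le\varepsilon/(2qM)$ and hence $|\beta|\le2\varepsilon$. We claim that

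$$\mathbb E|\Gamma(\beta)|\le\frac{C}{qM}.\tag{5}$$

If the selected states were probed at the same point, then $\beta$ is a single step and (4) suffices for small $\delta$. In the remaining case, if $s=0$, use Lemma 3(c). If instead $\nu$ is optimal, every state of $\beta$ almost surely satisfies $F=V$. By Lemma 1, each summand of (3) then has absolute value at most $2G_\rho$ at the corresponding subdivision point, where $\rho=2/(qM)$. Each subdivision point has density at most $C$. Summing over all of them bounds the expectation by $CqM\rho^2$, which proves (5).

*Feasible moves.* The negative parts of $\mathbb E\beta^\pm$ are at most $C_1qM\nu$. Put

$$w=\frac1{2C_1qM}.$$

Condition the other walk once more, on the initial feature of $\alpha$ lying in a fixed cube of diameter $\eta$. Some such cube has probability at least $\eta^d/C$. The negative parts of $\mathbb E\alpha^\pm$ are then at most $C\eta^{-d}M\nu$.

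Fix a sign $\sigma$. For $q$ large in terms of $N$ and $\eta$, both measures

$$\nu^\pm=\nu+Nw\,\mathbb E\alpha^\pm+w\,\mathbb E\beta^{\pm\sigma}$$

are nonnegative and have the same feature marginal as $\nu$. Their values are therefore at most $J^\star$.

*The gain.* The value $D(\alpha,\beta)=\pm2$ is constant. At the initial features of the two chains, $K$ has constant sign and absolute value at least $\kappa-2\varepsilon$. For the appropriate $\sigma$, Lemma 3(a) gives

$$B(\mathbb E\alpha^\pm,\mathbb E\beta^{\pm\sigma})\ge2(\kappa-2\varepsilon)-18\varepsilon\ge\kappa.$$

Apply the same lemma to independent copies of each chain. Since $|D|\le4$, $|\alpha|\le\eta$, and $|K|\le\eta$ within the chosen cube,

$$|B(\mathbb E\alpha^\pm,\mathbb E\alpha^\pm)|\le16\eta,\qquad|B(\mathbb E\beta^\pm,\mathbb E\beta^\pm)|\le16.$$

Equation (5) gives $\mathbb E|\Gamma(\beta)|\le C_2w$. Also $\ell\le4C_1qw$. Expanding $J$ and using (4),

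$$J(\nu^+)+J(\nu^-)-2J(\nu)\ge\bigl(2\kappa N-16\eta N^2-16-C_2-48C_1qN\delta\bigr)w^2.$$

Choose $N$ with $2\kappa N\ge C_2+19$, then $\eta=1/(16N^2)$, and then $q$ as required above. Finally choose $\delta$ small enough for all earlier requirements and for $48C_1qN\delta\le1$. The right side is at least $w^2$, so

$$\operatorname{reg}(\nu)\ge\frac{w^2}2\ge\frac{\ell^2}{32C_1^2q^2}.\qquad∎$$

## 4 Dense cliffs and the exact price of smoothness

We now apply Theorem 1 to scores, to Lipschitz rankings, and to finite lists. Shrinking a ball strengthens each lower bound, so we may assume that its closure lies in $\Omega$ and that $f\ge f_0>0$ on it. A population ranking then has a natural probe, which returns $z$ with a position drawn from $\nu_z$. Its radius is zero and its load is $1/f_0$.

**Theorem 2 (Dense discontinuity).** *Let $K$ be nowhere transitive. If a score $S$ is continuous on some ball in $\Omega$, then $S$ is not optimal. Almost surely, sorting $n$ independent items by $S$, with ties broken at random, falls short of $\max_\pi J_W(\pi)$ by $\Omega(n^2)$.*

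*Proof.* Suppose that $S$ is optimal. We first exclude a level set $E$ of positive measure. Write $K(E_1,E_2)$ for the integral of $K$ over $E_1\times E_2$ against $\mu\otimes\mu$.

Placing $E_1\subset E$ just before or just after the rest of $E$ changes the value by $\pm K(E_1,E)$. Hence $K(E_1,E)=0$ for every $E_1$. For disjoint $E_1,E_2\subset E$, placing $E_1$, then $E_2$, then the rest now changes the value by $K(E_1,E_2)$. Exchanging their roles shows that this integral also vanishes. By continuity, $K$ vanishes on all pairs of density points of $E$. Thus $g=0$ at every density point of $E$, a contradiction.

The law of $S$ therefore has no atoms. The percentile $\tau(x)=\mu\{y:S(y)>S(x)\}$ is continuous on the given ball, and uniformly continuous on a smaller one. There it satisfies condition (i) of Theorem 1 for small $\ell$, with $Z$ empty. Its regret is positive, contrary to optimality.

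For the last claim, apply the strong law for U-statistics to $S$ and to an optimal score from Proposition 1. ∎

Changing a score on a null set preserves its value, so these discontinuities are not removable.

Rescaling a score does not change its ranking. We therefore measure smoothness in percentiles. Call $\nu$ *$L$-Lipschitz on $U$* if the earthmover distance between $\nu_x$ and $\nu_y$ is at most $L|x-y|$ for all $x,y\in U$. For a deterministic ranking, this says $|\tau(x)-\tau(y)|\le L|x-y|$.

**Theorem 3 (Exact price of smoothness).** *Let $K$ be nowhere transitive and let $U\subset\Omega$ be a ball. There are $c,C>0$ such that, for every $L\ge1$,*

$$\frac{c}{L^2}\le\inf\{\operatorname{reg}(\nu):\nu\text{ is }L\text{-Lipschitz on }U\}\le\frac{C}{L^2}.$$

*The upper bound is achieved by a randomized ranking that is $L$-Lipschitz on all of $\Omega$, even in total variation.*

*Proof.* *Lower bound.* Apply Theorem 1 with $\ell=\min(\delta,\ell_0)/L$ and $Z$ empty.

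*Upper bound.* Let $\nu$ be optimal. Extend and modify its conditional laws so that $\nu_z$ is supported on maximizers of $F(z,\cdot)$ for every $z\in\mathbb R^d$. Let $T_z$ have law $\nu_z$, and let $\xi$ be uniform in the unit ball. Define $\nu'$ by giving $x$ the position $T_{x+\rho\xi}$.

These position laws are $C_d/\rho$-Lipschitz in total variation. Conversion to percentiles applies the same randomized map for every $x$, so it preserves this bound. Take $\rho=C_d/L$.

With $\varphi=\nu'-\nu$, the regret is $-B(\varphi,\nu)-\frac12B(\varphi,\varphi)$. Lemma 1 bounds the first term:

$$-B(\varphi,\nu)=\int\mathbb E\bigl(V(x)-F(x,T_{x+\rho\xi})\bigr)f(x)\,dx\le\|f\|_\infty\int_\Omega G_\rho=O(\rho^2).$$

For the second term, a change of variables gives

$$\varphi=\mathbb E\!\int\bigl([z-\rho\xi,T_z]-[z,T_z]\bigr)f(z-\rho\xi)\,dz+\mathbb E\!\int[z,T_z]\bigl(f(z-\rho\xi)-f(z)\bigr)\,dz.$$

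The first summand is an average of dipoles of length at most $\rho$. The second has total variation at most $A_f\rho$. The dipole estimates from Lemma 3 give $|B(\varphi,\varphi)|\le(1+A_f)^2\rho^2$. ∎

A discontinuous limit alone would still allow finite lists to interpolate across each cliff. They do not, even at the scale of the largest gaps between sample points.

**Theorem 4 (Cliffs in finite lists).** *Let $K$ be nowhere transitive and let $U\subset\Omega$ be a ball. There are $c,C,\ell_1>0$ such that the following holds with probability tending to one for $n$ independent items from $\mu$. For every maximizer of $J_W$ and every $\ell$ with*

$$C(\log n/n)^{1/d}\le\ell\le\ell_1,$$

*at least $c\ell n$ items in $U$ lie within distance $\ell$ of an item ranked at least $cn$ places away.*

*Proof.* Let $U'$ be the concentric ball of half the radius. Partition space into cubes of diameter $s=C_0(\log n/n)^{1/d}$. For large $n$, every cube $E$ meeting $U'$ lies in $U$. For large $C_0$, Chernoff's inequality and a union bound show that, with probability tending to one, each such cube contains at least $f_0n\operatorname{vol}(E)/2$ items. Fix such a sample.

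A maximizer of $J_W$ gives an optimal ranking of the empirical measure. Probe $z\in U'$ by returning a uniform item of its cube, at a uniform position in that item's slot. This probe has radius $s$ and load $2/f_0$. Take $\delta,\ell_0$ from Theorem 1, and let $s/\delta\le\ell\le\ell_0$.

Let $Z$ consist of the points $z\in U'$ for which two items within distance $\ell+s$ of $z$ are more than $\delta n/2$ places apart. If $z,z'\in U'\setminus Z$ and $|z-z'|\le\ell$, their probes return positions within $\delta/2+1/n\le\delta$. Theorem 1 therefore forces $\operatorname{vol}(Z)>\delta\ell$.

The cubes meeting $Z$ contain at least $f_0\delta\ell n/2$ items. Each such item is within $\ell+2s\le3\ell$ of both members of a separated pair. It is at least $\delta n/4$ places from one of them. Replacing $\ell$ by $\ell/3$ gives the statement. ∎

## 5 Separation from rank two

Nowhere transitivity can be checked through ties. The following local dichotomy also shows that an assumption on small cycles is necessary.

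**Proposition 2 (Tie criterion).** *Suppose that $g(o)\ne0$. If every neighborhood of $o$ contains $x,y,z$ with*

$$K(x,y)=K(x,z)=0\ne K(y,z),\tag{6}$$

*then every neighborhood of $o$ contains a triangle. Otherwise, there is a $C^2$ function $u$ with nonzero gradient such that $\operatorname{sgn}K(x,y)=\operatorname{sgn}(u(x)-u(y))$ near $o$.*

*Proof.* Let $e=g(o)$. Near $o$, the kernel strictly increases along $e$ in its first argument and strictly decreases in its second. In (6), assume by symmetry that $K(y,z)>0$. For small $t>0$, the points $x,\ y-te,\ z+te$ form a triangle.

Otherwise ties are transitive near $o$. The implicit function theorem defines $u$ by $K(x,o+u(x)e)=0$, and $u$ has positive derivative along $e$. Points with equal $u$ are tied with a common point, hence with each other. If $u(x)>u(y)$, move $x$ along $-e$ until the values agree. Monotonicity gives $K(x,y)>0$. ∎

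In the second case, the smooth score $u$ is optimal for every population supported near $o$. The first case is typical.

**Proposition 3 (Nowhere-transitive models).** *The following kernels are nowhere transitive.*

*(a) $K(x,y)=x^\top Hy$, for any skew-symmetric matrix $H$ of rank at least four.*

*(b) $K(x,y)=x_1-y_1+\theta(x_2y_3-x_3y_2)$ on $\mathbb R^3$, for any $\theta\ne0$.*

*(c) The log-odds and the margin $2p-1$ of the two-group mixture on $\mathbb R^2$,*
$$p(x,y)=\theta\operatorname{sigmoid}(x_1-y_1)+(1-\theta)\operatorname{sigmoid}(x_2-y_2),\qquad\theta\in(0,1)\setminus\{\tfrac12\}.$$

*(d) For $d\ge2$, all kernels in a dense $G_\delta$ subset of the Banach space of skew-symmetric $C^2$ kernels with finite $C^2$ norm.*

*Proof.* In (a)–(c), direct differentiation gives $g\ne0$ almost everywhere. It remains to verify (6).

(a) If $Ho\ne0$, the points tied with $o$ form a hyperplane containing $o$. The restriction of the form to this hyperplane has rank at least two. Choose $u,v$ in it with $u^\top Hv\ne0$. Then $o,\ o+tu,\ o+tv$ satisfy (6) for every $t\ne0$.

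(b) The points tied with $o$ form a graph over the last two coordinates. The sum $K(o,y)+K(y,z)+K(z,o)$ is $2\theta$ times the signed area of the projected triangle. Choose nearby $y,z$ on this graph so that the area is nonzero.

(c) A tie occurs when $(a,b)=x-y$ lies on the curve $\theta\tanh(a/2)+(1-\theta)\tanh(b/2)=0$. Locally transitive ties would make this curve the graph of a locally additive continuous function. It would then be a line $b=ma$ near zero. The first- and third-order terms give $\theta+(1-\theta)m=0$ and $\theta+(1-\theta)m^3=0$, which force $\theta=1/2$.

(d) For each $k$, the condition $\mu\{g=0\}<1/k$ is open. It is dense because adding $\langle v,x-y\rangle$, cut off away from $\Omega$, shifts $g$ by $v$, and $\mu\{g=-v\}>0$ for only countably many $v$.

For a fixed ball, containing a triangle is also an open condition. To prove density, first perturb so that $g(o)\ne0$ at its center. If the ball still has no triangle, Proposition 2 supplies $u$. Since $d\ge2$, a level set of $u$ contains three distinct, mutually tied points. An arbitrarily small smooth skew perturbation makes them a triangle. Apply Baire's theorem to these conditions, over all $k$ and all rational balls in $\Omega$. ∎

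**Corollary 1 (Rank two is the boundary).** *Let $K(x,y)=x^\top Hy$ with $H\ne0$ skew-symmetric. An optimal score that is continuous on some ball in $\Omega$ exists if and only if $H$ has rank two.*

*Proof.* The rank is even. For rank at least four, combine Proposition 3(a) with Theorem 2.

For rank two, write $K(x,y)=\det(h(x),h(y))$ with $h$ linear and onto $\mathbb R^2$. Let $S(x)$ be minus the counterclockwise angle from $-\mathbb E h$ to $h(x)$. If $\mathbb Eh=0$, measure from any fixed ray. This score is continuous off a half-hyperplane.

By [1, Theorem 1], a finite list maximizes (1) when its vectors $h_i$ appear in counterclockwise order starting after $-\sum_ih_i$. On a sample, this list is a cyclic shift of the order given by $S$. Moving a block with vector sum $v$ between the ends changes (1) by $\pm2\det(v,\sum_ih_i)$. If $\mathbb Eh=0$, then $\sum_ih_i=o(n)$. Otherwise the sample cut converges to the population cut, and the block between them has $o(n)$ items. In both cases, sorting by $S$ is almost surely within $o(n^2)$ of the sample optimum. The strong law for U-statistics now shows that $S$ is optimal. ∎

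## 6 Related work

**Exact sorting under cyclic preferences.** Rajkumar, Veerathu, and Mir characterize rank-two tournaments and solve their unweighted feedback arc set problem by sorting and cyclic shifts [7]. Liu, Chen, and Yan solve the weighted problem and bound the regret caused by a residual beyond rank two [1]. Their work is the closest to ours and supplies the positive half of Corollary 1. Their bound shows that a small residual changes the objective little. Proposition 3(b) and Theorem 2 show that an arbitrarily small residual can nevertheless create discontinuities throughout the population optimum.

**Limits of scores and reward models.** Cohen, Schapire, and Singer study the conversion of a preference function into an order [8]. Clémençon, Lugosi, and Vayatis develop the U-statistic formulation of ranking risk [9], and Duchi, Mackey, and Jordan prove inconsistency results for common surrogate losses [10]. Recent work identifies axiomatic failures of fitted linear rewards [11] and the error that cycles impose on scalar reward models [12]. Our bounds compare a score with the best ranking and do not depend on a training loss.

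**Local cycles and continuity.** The relation between indifference surfaces and utility in Proposition 2 belongs to the classical integrability problem [13]. McKelvey and Schofield showed that majority cycles are widespread in multidimensional spaces [14, 15]. Chichilnisky's impossibility theorem concerns continuity of aggregation in the voters' preferences [16]. Here preferences are fixed, and continuity refers to the items being ranked.

**Lipschitz rankings and proof tools.** The Lipschitz requirement on randomized outcomes follows the individual-fairness framework of Dwork et al. [17]. Adding input noise is a standard way to obtain such stability [18]. Fixed-marginal couplings and semiconvex envelopes come from optimal transport [19], and repeated substitution into a triangle is a standard construction of tournaments with large dichromatic number. The forced crossing, the exchange inequality, and the argument for a deterministic optimum are the steps introduced in this paper.

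## 7 Limitations

The results concern complete pairwise objectives, $C^2$ kernels, and regular densities on bounded domains. The constants depend on the model and the ball, and they may be very small. We have not measured the effect on real data.

Theorem 2 shows that discontinuities are dense. It does not exclude continuity at individual points. The upper bound in Theorem 3 uses randomization, and the exact rate for deterministic Lipschitz rankings remains open. The lower bound covers independent randomization of items. It does not cover mixtures of rankings that are smooth only after averaging over shared randomness.

## 8 Conclusion

Bradley–Terry preferences are ranked optimally by a continuous score, and rank-two preferences by a score with one cut. For smooth nowhere-transitive preferences on a regular population, an optimal score still exists, but it has discontinuities in every ball. Enforcing an $L$-Lipschitz randomized ranking costs regret of exact order $L^{-2}$, and exact finite optimizers place many near-identical items far apart. Among nonzero bilinear models, the rank-two class solved by CloseSort is precisely the class that avoids dense discontinuities.
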